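# On the cost of replacing the resolvent by the epigraphical projection in mixed variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saejung repaired the intermixed method for mixed variational inequalities by using the projection onto the epigraph of a convex function in place of its resolvent. We bound the number of calls to either operator that are needed to approximate the other, when the function is convex and $G$-Lipschitzian on a real Hilbert space and its values are available. Put $\theta:=(\sqrt{1+G^2}-1)/(\sqrt{1+G^2}+1)$. In dimension at least two, the best worst-case linear rate of a deterministic method lies between $\theta/(1+6\theta)$ and $\min\{\theta,1/2\}$, so it is $G^2/4+O(G^4)$ as $G\to0$. In these dimensions, even randomized methods that use derivatives cannot converge superlinearly for every such function. In dimension one, the deterministic complexity falls to $\log_2\log(1/\varepsilon)+O(1)$ for fixed $G$. Deterministic derivative-free root finding on the usual scalar equation is not optimal in dimension one, nor in any dimension when $G\le0.6$.

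**Keywords:** Mixed variational inequality; Resolvent; Epigraphical projection; Oracle complexity; Lower bound

## 1 Introduction

Throughout, $\mathcal H\neq\{0\}$ is a real Hilbert space, $s_+:=\max\{s,0\}$, and $g\otimes g$ is the operator $x\mapsto\langle g,x\rangle g$. A proper, convex, lower semicontinuous function $f$ on $\mathcal H$ gives rise to two nonexpansive mappings:

- the *resolvent* $J_{\mu f}:=(\mathrm{Id}+\mu\partial f)^{-1}$, where $\mu>0$;
- the *epigraphical projection* $P_{\operatorname{epi}f}$, which is the metric projection of $\mathcal H\times\mathbb R$ onto $\{(x,r):f(x)\le r\}$.

Both are used for the following problem, in which $C\subset\mathcal H$ is closed and convex and $A:C\to\mathcal H$.

**Mixed Variational Inequality Problem:** Find $x\in C$ with $\langle Ax,y-x\rangle+f(y)-f(x)\ge0$ for every $y\in C$.

Khuangsatung and Kangtunyakarn [1] treated this problem with the resolvent. Saejung [2] found an error in their fixed point reformulation and turned to the following one, which goes back to Mosco [3].

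**Theorem S** (see [2, Theorem 6]) *Let $\operatorname{dom}f\subset C$, $x\in C$, and $\lambda>0$. Then $(x,r)=P_{\operatorname{epi}f}(x-\lambda Ax,r-\lambda)$ if and only if $x$ solves the problem above and $r=f(x)$.*

The strongly convergent method of [2, Theorem 11] accesses $f$ only through $P_{\operatorname{epi}f}$. We ask how fast any method of this kind can be. The question already arises for $C=\mathcal H$ and $A=\mathrm{Id}$, where the solution is the single resolvent value $J_f0$. We also ask the reverse question, which one faces when implementing the method of [2] with resolvents.

The standard approach to the reverse question is scalar. If $f$ is continuous and $f(x)>s$, then $P_{\operatorname{epi}f}(x,s)=(J_{\mu f}x,s+\mu)$, where $\mu>0$ solves
$$\mu=f(J_{\mu f}x)-s\tag{1}$$
(see [4, Sect. 29.5]). Bisection gives a linear rate. Friedlander, Goodwin, and Hoheisel [5] solve (1) by a Newton method under a semismoothness hypothesis. Becker, Fadili, and Ochs [6] similarly reduce a rank-one change of metric in the resolvent to a scalar equation, and they prove local superlinear convergence for tame functions. Sikorski [7] showed that bisection is optimal for general scalar equations. His theorem does not apply here, because (1) has special structure, a call returns a vector, and a method need not work with (1) at all. We know of no earlier lower bound for either question.

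We treat the two questions together. Let $f:\mathcal H\to\mathbb R$ be convex and Lipschitzian. A *jet* of $f$ is a triple $(p,g,t)$ with $g\in\partial f(p)$ and $t=f(p)$. For $\tau\in\{0,1\}$, $y\in\mathcal H$, and $c\in[-\infty,\infty)$, let $R^\tau_f(y,c)$ be the unique point $p$ at which some jet satisfies
$$y=p+\mu g,\qquad \mu:=(c+\tau t)_+.\tag{2}$$
We call $\mu$ the *multiplier*. Equation (2) is the optimality condition for minimizing $\frac12\|\cdot-y\|^2+c_+f$ if $\tau=0$, and $\frac12\|\cdot-y\|^2+\frac12(c+f)_+^2$ if $\tau=1$. Thus $R^0_f(y,c)=J_{cf}y$ for $c>0$, and $R^1_f(y,c)$ is the first component of $P_{\operatorname{epi}f}(y,-c)$ for real $c$.

A *$\tau$-method* makes calls $(y,c)$, each of which is answered by $p=R^\tau_f(y,c)$ and $f(p)$. Its calls, and its output $x_n$ after $n$ calls, are arbitrary functions of the earlier answers. A call with $c=-\infty$ is an *evaluation* of $f(y)$. Put $\sigma:=1-\tau$. The method has to approximate
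$$x_f:=R^\sigma_f(0,1).$$
So a 1-method computes $J_f0$ from epigraphical projections, and a 0-method computes the first component of $P_{\operatorname{epi}f}(0,-1)$ from resolvents. A method is *scalar* if every call is an evaluation or has $y=0$. This covers all root finders that use the values of the two sides of (1).

For $G>0$, let $\mathcal F_G$ be the class of convex $G$-Lipschitzian functions on $\mathcal H$ with $0\le f(0)\le G^2$. The condition on $f(0)$ and the choice of $(0,1)$ are normalizations. Indeed, passing to $z\mapsto(f(x+\lambda z)-f(x))/\lambda$ reduces the computation of $J_{\lambda f}x$ or $P_{\operatorname{epi}f}(x,f(x)-\lambda)$ to this case. Define
$$E_n:=\inf\ \sup_{f\in\mathcal F_G}\|x_n-x_f\|,\qquad \theta:=\frac{\sqrt{1+G^2}-1}{\sqrt{1+G^2}+1},$$
where the infimum is over deterministic $\tau$-methods. All results on $\tau$-methods below hold for both values of $\tau$. The main one (Theorems 2 and 5) is that, if $\dim\mathcal H\ge2$, then
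$$\frac{\theta}{1+6\theta}\le\liminf_nE_n^{1/n}\le\limsup_nE_n^{1/n}\le\min\Big\{\theta,\frac12\Big\}.$$
Theorem 6 treats dimension one, and Theorem 8 treats randomized methods.

The dimension matters for the following reason. Near a point with slope $g$, the epigraphical projection acts as a resolvent in the metric $\mathrm{Id}+g\otimes g$. A method can rescale this metric but cannot change its shape, and only in dimension one is rescaling enough.

We shall use the following facts, which are immediate from (2) and the subgradient inequality.

**Lemma 1** *Let $f,\tilde f:\mathcal H\to\mathbb R$ be convex and Lipschitzian.*

(a) *The mapping $R_f^\tau(\cdot,c)$ is nonexpansive.*

(b) *If $p=R^\tau_f(y,c)$, $\tilde f(p)=f(p)$, and $\partial f(p)\subset\partial\tilde f(p)$, then $p=R^\tau_{\tilde f}(y,c)$.*

(c) *Any two jets of $f$ satisfy $0\le t'-t-\langle g,p'-p\rangle\le\langle g'-g,p'-p\rangle$.*

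## 2 Main results

### 2.1 A Peaceman–Rachford-type method

Our method starts with bisection and then takes linearized Peaceman–Rachford steps [8]. The number $\theta$ is the known contraction factor of that splitting for the condition number $1+G^2$ (see [9]).

**Theorem 2** *There is $K_0$, depending only on $G$, such that $E_n\le K_0\min\{\theta,1/2\}^n$ for all $n$. If $\dim\mathcal H=1$, then there is $n_0$, depending only on $G$, such that $E_{n_0+j}\le2^{-2^j}$ for all $j\ge0$.*

*Proof* The constants in $O(\cdot)$ depend only on $G$. Put $K:=1+G^2$. Let $(p_*,g_*,t_*)$ be a jet at $p_*=x_f$ with $p_*=-\mu_*g_*$ and $\mu_*=(1+\sigma t_*)_+$. Then
$$-G^2\mu_*\le f(0)-G\|p_*\|\le t_*\le f(0)\le G^2.$$
Hence $\mu_*=1+\sigma t_*\in[1/K,K]$ and $c_*:=\mu_*-\tau t_*\in[-K,K]$.

*Step 1: bisection.* Let the call $(0,c)$ return $p$ and $t=f(p)$, with multiplier $\mu$. By (2),
$$\mu(t_*-t)\ge\langle p,p-p_*\rangle,\qquad\mu_*(t-t_*)\ge\langle p_*,p_*-p\rangle.$$
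Adding gives $(\mu-\mu_*)(t_*-t)\ge\|p-p_*\|^2$. Thus $\|p-p_*\|\le G|\mu-\mu_*|$, and $t_*-t$ is zero or has the sign of $\mu-\mu_*$. The known number
$$\mu-1-\sigma t=(\mu-\mu_*)+\sigma(t_*-t)$$
therefore has the sign of $\mu-\mu_*$.

If $\mu>0$, then $c-c_*=(\mu-\mu_*)+\tau(t_*-t)$. If $\mu=0$, then $c-c_*\le-\mu_*+\tau(t_*-t)\le-\mu_*$. In both cases $c-c_*$ has the same known sign, and $|\mu-\mu_*|\le|c-c_*|$. So $n$ bisection steps on $[-K,K]$ give $p=p_*+O(2^{-n})$ and $\mu=\mu_*+O(2^{-n})$. This proves $E_n=O(2^{-n})$. For large $n$ we also know the subgradient $g=-p/\mu=g_*+O(2^{-n})$.

*Step 2: the local step.* Suppose that a jet $(p,g,t)$ is known. Put $u:=p-p_*$ and $w:=g-g_*$, and assume that $d:=\|u\|+\|w\|$ is small. Define $\beta:=1+\sigma t$, $k:=1+\|g\|^2$, and
$$\mu:=\begin{cases}\beta k^{(\tau-\sigma)/2}&\text{if }\dim\mathcal H\ge2,\\ \beta k^{\tau-\sigma}&\text{if }\dim\mathcal H=1,\end{cases}\qquad M:=\frac{\mathrm{Id}+\sigma g\otimes g}{\beta},\qquad N:=\frac{\mathrm{Id}+\tau g\otimes g}{\mu}.$$
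The operators $M$ and $N$ commute, and they are uniformly bounded and uniformly positive definite. Let $\Theta:=(N-M)(N+M)^{-1}$. If $\dim\mathcal H\ge2$, then $NM^{-1}$ has spectrum $\{k^{1/2},k^{-1/2}\}$, so $\|\Theta\|\le\theta$. If $\dim\mathcal H=1$, then $\Theta=0$.

The next call is
$$y:=p+\mu g-2\mu N(N+M)^{-1}(g+p/\beta),\qquad c:=\mu-\tau t.$$
Since $p_*+\mu_*g_*=0$, Lemma 1(c) gives
$$p+\beta g=u+\beta w+\sigma(t-t_*)g_*=\beta(Mu+w)+O(d^2).\tag{3}$$
Let $p'$ and $t'$ be the answer. We have $p=R^\tau_f(p+\mu g,c)$, so $p'-p$ and $t'-t$ are $O(d)$ by Lemma 1(a). The new multiplier is therefore $\mu'=\mu+\tau(t'-t)>0$, and we learn the subgradient $g'=(y-p')/\mu'=g+O(d)$. By Lemma 1(c) again,
$$\begin{aligned}y-p-\mu g&=p'-p+\mu(g'-g)+\tau(t'-t)g'\\&=\mu\big(N(p'-p)+g'-g\big)+O(d^2).\end{aligned}$$
Put $u':=p'-p_*$ and $w':=g'-g_*$. The last identity, (3), and the definition of $y$ give
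$$\begin{aligned}Nu'+w'&=Nu+w-2N(N+M)^{-1}(Mu+w)+O(d^2)\\&=\Theta(Nu-w)+O(d^2).\end{aligned}\tag{4}$$

Let $N_*$ be the operator $N$ formed from $(p_*,g_*,t_*)$, so that $N^{\pm1/2}=N_*^{\pm1/2}+O(d)$. Put $V:=\|N_*^{1/2}u+N_*^{-1/2}w\|$, and define $V'$ likewise from $u',w'$. Since $\langle u,w\rangle\ge0$, the number $V$ is comparable to $d$, and $\|N_*^{1/2}u-N_*^{-1/2}w\|\le V$. Applying $N^{-1/2}$ to (4), we obtain
$$V'\le\|\Theta\|V+K_1V^2,\qquad\|u\|\le K_1V,$$
where $K_1$ depends only on $G$.

*Step 3: conclusion.* After a number $n_0$ of bisection steps that depends only on $G$, Step 2 applies and $K_1V\le(1-\theta)/2$. Repeat Step 2, and denote the successive values of $V$ by $V_0,V_1,\dots$. They decrease geometrically, and hence
$$V_j\le V_0\theta^j\prod_{i<j}(1+K_1V_i/\theta)=O(\theta^j).$$
If $\dim\mathcal H=1$, then $K_1V_{j+1}\le(K_1V_j)^2$, so $K_1V_j\le2^{-2^j}$. $\square$

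### 2.2 A family of hard functions

As in the resisting oracles of Nemirovski and Yudin [10], we modify a function on smaller and smaller balls without changing the answers already given. To get the correct leading constant, we must move the solution almost as far as the nearest earlier answer. Lemma 3 does this.

Fix $g_0\in\mathcal H$ with $0<\gamma:=\|g_0\|<G$. Put $\kappa:=1+\gamma^2$ and $B:=\mathrm{Id}+\sigma g_0\otimes g_0$. For $x,x'\in\mathcal H$, write
$$(x\mid x'):=\langle Bx,x'\rangle,\qquad|x|:=(x\mid x)^{1/2},$$
so that $\|x\|\le|x|\le\sqrt\kappa\|x\|$. Gradients still refer to $\langle\cdot,\cdot\rangle$. Let $e_1$ be parallel to $g_0$ and, if $\dim\mathcal H\ge2$, let $e_2$ be orthogonal to $g_0$, with $|e_i|=1$.

The construction depends on a small number $\omega>0$, which is always chosen last. The constants in $O(\cdot)$ may depend on the other fixed parameters, but not on $\omega$, the call, or the cell defined below. Let $W:=\{x:|x+g_0|\le\omega\}$ and
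$$f_0(x):=\langle g_0,x+g_0\rangle+\begin{cases}\frac12|x+g_0|^2&\text{if }x\in W,\\ \omega|x+g_0|-\frac12\omega^2&\text{otherwise.}\end{cases}$$
For small $\omega$, we have $0\notin W$ and $f_0\in\mathcal F_G$. Moreover, $x_{f_0}=-g_0$.

A *cell* is a pair $(f,\delta)$, with $f\in\mathcal F_G$ and $\delta>0$, that has the following properties, where $m:=x_f$:

- $f=f_0$ outside the interior of $W$;
- the *ball* $D:=\{x:|x-m|\le3\delta\}$ of the cell lies in $W$;
- $f(x)=f(m)+\langle g,x-m\rangle+\frac12|x-m|^2$ on $D$, for some $g\in\mathcal H$.

For example, $(f_0,\omega/3)$ is a cell. In every cell $f=O(\omega)$ on $W$ and $m+(1+\sigma f(m))g=0$. Hence
$$\delta\le\omega/3,\qquad m=-g_0+O(\omega),\qquad f(m)=O(\omega),\qquad g=g_0+O(\omega).\tag{5}$$
For $|v|=1$, put
$$Z(f,\delta,v):=\{p:|p-m|\ge3\delta\}\cup\{m+\lambda\delta v:\lambda\ge1\}.$$

**Lemma 3** *Let $(f,\delta)$ be a cell. Suppose that $a:=|\xi|<1$ and $|v|=1$, and put $r:=(1-a)/2$. Then there is $\tilde f\in\mathcal F_G$ such that:*

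(a) *$\tilde f(p)=f(p)$ and $\partial f(p)\subset\partial\tilde f(p)$ for every $p\in Z(f,\delta,v)$;*

(b) *for $|h|\le r$,*
$$\tilde f\big(m+\delta(\xi+h)\big)=f(m)+\delta\langle g,\xi+h\rangle+\delta^2\Big((v\mid\xi)-\frac{a^2}2-(\xi\mid h)+\frac{|h|^2}2\Big);$$

(c) *$x_{\tilde f}=m+\delta\xi+O(\omega\delta)$.*

*Proof* Put $F(u):=\delta^{-2}(f(m+\delta u)-f(m)-\delta\langle g,u\rangle)$. This function is convex and equals $|u|^2/2$ for $|u|\le3$. In the variable $u$, the set in (a) is $Z:=\{|u|\ge3\}\cup\{\lambda v:\lambda\ge1\}$.

Let $Q(\xi+h)$ be the coefficient of $\delta^2$ in (b). The affine function tangent to $Q$ at $\xi+h$ is
$$\ell_h(u)=(v\mid\xi)+\frac{a^2}2-(\xi\mid h)-\frac{|h|^2}2+(h-\xi\mid u).$$
Let $\mathcal L$ be the set of continuous affine minorants of $F$ that touch $F$ at a point of $Z$. We claim that, for $|h|\le r$,
$$\ell_h\le F\ \text{ on }Z,\qquad\ell(\xi+h)\le Q(\xi+h)\ \text{ for all }\ell\in\mathcal L.\tag{6}$$
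We use $|h\pm\xi|\le1$, $a+a^2/2+ar=3a/2$, and $(1+a)r=(1-a^2)/2$.

If $|u|\ge3$, then convexity along the ray through $u$ gives
$$F(u)\ge3|u|-\tfrac92\ge|u|+\tfrac32\ge\ell_h(u).$$
Also $\ell_h(v)=a^2/2+(v-\xi\mid h)-|h|^2/2\le1/2$. Hence $\ell_h(\lambda v)\le\lambda-1/2\le\lambda^2/2=F(\lambda v)$ for $1\le\lambda\le3$. This is the first half of (6).

Now put $u:=\xi+h$, and let $\ell\in\mathcal L$ touch $F$ at $z\in Z$. If $z=\lambda v$ with $1\le\lambda<3$, then $\ell(u)=\lambda(v\mid u)-\lambda^2/2\le(v\mid u)-1/2$, while
$$Q(u)-(v\mid u)+\frac12=\frac{1-a^2}2-(v+\xi\mid h)+\frac{|h|^2}2\ge0.$$
Suppose instead that $|z|\ge3$. The function $F-\ell$ is convex, nonnegative, and zero at $z$, so it is nonincreasing along the segment from $u$ to $z$. On an initial part of this segment of length $3-|u|$, it is a quadratic with second derivative $1$ with respect to arc length. Hence $(F-\ell)(u)\ge(3-|u|)^2/2$, and
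$$\ell(u)\le3|u|-\tfrac92\le-\tfrac32\le Q(u).$$
This proves (6).

Let $\tilde F$ be the supremum of $\mathcal L\cup\{\ell_h:|h|\le r\}$, and let $\tilde f$ be the corresponding function of the original variable. By (6), $\tilde F=F$ on $Z$ and $\tilde F(\xi+h)=Q(\xi+h)$ for $|h|\le r$. Every $\ell\in\mathcal L$ is a minorant of $\tilde F$, so (a) and (b) hold. The slope of $\ell_h$ is the slope of $F$ at $h-\xi$. Thus $\tilde f$ is a supremum of affine functions whose slopes are subgradients of $f$, and it is $G$-Lipschitzian. Since $\tilde f(0)=f(0)$, it belongs to $\mathcal F_G$.

By (b) and (5), the jet of $\tilde f$ at $p=m+\delta(\xi+h)$, where $|h|<r$, is given by
$$\tilde g=g+\delta B(h-\xi),\qquad\tilde t=f(m)+\langle g_0,p-m\rangle+O(\omega\delta).\tag{7}$$
Take $h=0$. Then $1+\sigma\tilde t>0$. Subtracting $m+(1+\sigma f(m))g=0$, we get
$$y:=p+(1+\sigma\tilde t)\tilde g=\delta\big(\xi+\sigma\langle g_0,\xi\rangle g_0-B\xi\big)+O(\omega\delta)=O(\omega\delta).$$
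Since $p=R^\sigma_{\tilde f}(y,1)$, Lemma 1(a) gives (c). $\square$

We call $\tilde f$ the *child* of $(f,\delta)$ with parameters $(\xi,v)$. Parts (b) and (c) have the following consequence.

> $(\star)$ Let $r'<r$ be fixed and let $\omega$ be small. If $0<3\delta'\le r'\delta$, then $(\tilde f,\delta')$ is a cell. Its ball lies in $\{x:|x-m-\delta\xi|<r\delta\}\subset\{x:|x-m|<\delta\}$, and so it misses $Z(f,\delta,v)$.

The next lemma shows that a call can land close to the solution for two different children only if $c$ is tuned to the direction in which they differ. Put $\kappa_1:=\kappa^{\tau-\sigma}$ and $\kappa_2:=1$.

**Lemma 4** *Fix $\vartheta\in(0,1)$ and $s_0>0$, put $\Lambda:=(1+\vartheta)/(1-\vartheta)$, and let $\omega$ be small. Let $f^\pm$ be children of one cell, with $\xi^+-\xi^-=2se_i$ and $s\ge s_0$. Suppose that a call $(y,c)$ satisfies*
$$R^\tau_{f^\pm}(y,c)=m+\delta(\xi^\pm+h^\pm),\qquad|h^\pm|<\min\Big\{\vartheta s,\frac{1-|\xi^\pm|}2\Big\}.$$
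*Then both multipliers are positive, and $c$ lies within $O(\omega)$ of the interval $I_i:=[\kappa_i/\Lambda,\kappa_i\Lambda]$.*

*Proof* Let $(p^\pm,g^\pm,t^\pm)$ be the two jets and $\mu^\pm$ their multipliers. Write $\Delta p:=p^+-p^-$, and similarly for the other quantities. By (7),
$$\Delta p=\delta(2se_i+\Delta h),\qquad\Delta g=\delta B(-2se_i+\Delta h),\qquad\Delta t=\langle g_0,\Delta p\rangle+O(\omega\delta).$$
We have $\Delta\mu=\lambda\Delta t$ for some $\lambda\in[0,\tau]$, and we take $\lambda=\tau$ if both multipliers are positive. Subtracting the two equations (2) gives $\Delta p+\mu^+\Delta g+(\Delta\mu)g^-=0$. Hence
$$(\mathrm{Id}+\lambda g_0\otimes g_0)\Delta p+\mu^+\Delta g=O(\omega\delta).$$
Now $(\mathrm{Id}+\lambda g_0\otimes g_0)e_i=\nu Be_i$, where $\nu=(1+\lambda\gamma^2)\kappa^{-\sigma}$ if $i=1$ and $\nu=1$ if $i=2$. Put $k:=(\Delta h\mid e_i)/2\in[-\vartheta s,\vartheta s]$. Taking the inner product with $e_i$ gives $\nu(s+k)=\mu^+(s-k)+O(\omega)$, that is,
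$$\mu^+=\nu\,\frac{s+k}{s-k}+O(\omega).$$
The fraction lies in $[1/\Lambda,\Lambda]$, and $\nu\ge1/\kappa$. So $\mu^+$ and $\mu^-=\mu^++O(\omega)$ are positive. It follows that $\lambda=\tau$, $\nu=\kappa_i$, and $c=\mu^+-\tau t^+=\mu^++O(\omega)$. $\square$

Suppose that $\dim\mathcal H\ge2$ and $\vartheta<\theta$. Then $\Lambda^2<1+G^2$, so we can choose $\gamma<G$ with $\Lambda^2<\kappa$. The intervals $I_1$ and $I_2$ are then disjoint, and the following holds for small $\omega$.

> $(\star\star)$ For every call there is $i\in\{1,2\}$ such that no two children of any cell satisfy the hypotheses of Lemma 4 with this $i$.

### 2.3 Lower bounds for deterministic methods

**Theorem 5** *If $\dim\mathcal H\ge2$, then*
$$\liminf_nE_n^{1/n}\ge\frac{\theta}{1+6\theta}.$$
*In every dimension, the error $E_n^{\rm sc}$ defined like $E_n$ with deterministic scalar methods satisfies*
$$\liminf_n(E_n^{\rm sc})^{1/n}\ge\frac{G^2}{2+7G^2}.$$

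*Proof* Fix $0<\vartheta<\theta$, and choose $\gamma$ as for $(\star\star)$. Put $a:=s_0:=1/(1+6\vartheta)$, so that $r=(1-a)/2=3\vartheta a$. Fix $0<\rho<\vartheta a$, take $\omega$ small, and put $\delta_n:=\rho^n\omega/3$.

Given a method, we construct cells $(f_n,\delta_n)$ and vectors $v_n$ with $|v_n|=1$ such that the first $n$ points returned to the method on $f_n$ lie in $Z(f_n,\delta_n,v_n)$. We start with $f_0$ and $v_0:=e_1$.

Suppose that stage $n$ has been reached. Consider the four children with $v=v_n$ and $\xi\in\{\pm ae_1,\pm ae_2\}$. By Lemmas 1(b) and 3(a), they give the same first $n$ answers as $f_n$. So the method makes the same next call on all four. By $(\star\star)$, one child $f_{n+1}$ returns a point $p$ with $|p-x_{f_n}-\delta_n\xi|\ge\vartheta a\delta_n$. By Lemma 3(c),
$$|p-x_{f_{n+1}}|\ge\big(\vartheta a-O(\omega)\big)\delta_n\ge\delta_{n+1}.$$
Since $3\rho<r$, statement $(\star)$ shows that $(f_{n+1},\delta_{n+1})$ is a cell whose ball contains none of the first $n$ returned points. Taking $v_{n+1}$ in the direction of $p-x_{f_{n+1}}$ completes the induction.

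The two children of $(f_n,\delta_n)$ with parameters $(\pm ae_1,v_n)$ lead to the same output $x_n$. By Lemma 3(c), their solutions are at least $a\delta_n$ apart in the norm $|\cdot|$. Hence $E_n\ge a\delta_n/(2\sqrt\kappa)$. Letting $\rho\uparrow\vartheta a$ and then $\vartheta\uparrow\theta$ proves the first assertion.

For scalar methods, take $0<\vartheta<G^2/(2+G^2)$, choose $\gamma<G$ with $\Lambda<\kappa$, and use only the children with $\xi=\pm ae_1$. Suppose that they satisfy the hypotheses of Lemma 4. Then the call is not an evaluation, so $y=0$. Equations (2), (5), and (7) give $c=1+O(\omega)$. This is impossible for small $\omega$, because $1\notin I_1$. The induction therefore goes through unchanged and yields the rate $\vartheta/(1+6\vartheta)$. Finally, let $\vartheta\uparrow G^2/(2+G^2)$. $\square$

In dimension one a method can tune $c$ to the only direction there is. What it still cannot predict is the height of the graph.

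**Theorem 6** *If $\dim\mathcal H=1$, then there is $K_2$, depending only on $G$, such that $E_n\ge\exp(-K_22^n)$ for all $n$.*

*Proof* Take $\mathcal H=\mathbb R$ and $g_0=\gamma=G/2$. Consider the four children of a cell $(f,\delta)$ with $\xi=\pm e_1/2$ and $v=\pm e_1$. We claim that there is $\eta\in(0,1]$, depending only on $G$, such that for every call one of them satisfies
$$|R^\tau_{\tilde f}(y,c)-x_{\tilde f}|\ge\eta\delta^2.\tag{8}$$

Suppose that (8) fails for all four. By Lemma 3(c), each answer and each solution is within $O(\omega\delta)$ of the corresponding point $m+\delta\xi$. Lemma 4, with $\vartheta=1/3$ and $s_0=1/2$, gives $c\in[1/(3\kappa),3\kappa]$.

On the interval in Lemma 3(b), the two children with $\xi=e_1/2$ have the form $q$ and $q+\delta^2$. Here $q$ is a quadratic with $q=O(\omega)$, $q'=\gamma+O(\omega)$, and $q''=\kappa^\sigma$. Let $(j,\bar y,\bar c)$ be either $(\tau,y,c)$ or $(\sigma,0,1)$, and let $p_1,p_2$ be the values of $R^j(\bar y,\bar c)$ for these two children. Put $\Phi(x):=x+(\bar c+jq(x))q'(x)$. Then (2) gives
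$$\Phi(p_1)-\Phi(p_2)=j\delta^2q'(p_2).$$
On the interval, $1\le\Phi'\le K_3$, where $K_3$ depends only on $G$. Thus $p_1=p_2$ if $j=0$, and $|p_1-p_2|\ge\gamma\delta^2/(2K_3)$ if $j=1$. Since $\{\sigma,\tau\}=\{0,1\}$, either the two answers coincide and the two solutions are this far apart, or the reverse holds. This is a contradiction for $\eta:=\min\{1,\gamma/(4K_3)\}$, and the claim follows.

Now repeat the induction of Theorem 5 with $\delta_0:=\omega/3$ and $\delta_{n+1}:=\eta\delta_n^2/3$. By (8) and $(\star)$, we can keep the first $n$ returned points in $\{p:|p-x_{f_n}|\ge3\delta_n\}$. All four children then preserve the earlier answers. As before, $E_n\ge\delta_n/(4\sqrt\kappa)$. Since $\eta\delta_n/3=(\eta\delta_0/3)^{2^n}$, the theorem follows. $\square$

Let $n(\varepsilon):=\min\{n:E_n\le\varepsilon\}$. Theorems 2, 5, and 6 combine as follows.

**Corollary 7** *Fix $G>0$ and let $\varepsilon\to0$.*

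(a) *If $\dim\mathcal H=1$, then $n(\varepsilon)=\log_2\log(1/\varepsilon)+O(1)$.*

(b) *If $\dim\mathcal H\ge2$, then*
$$\frac{1-o(1)}{\log(6+1/\theta)}\le\frac{n(\varepsilon)}{\log(1/\varepsilon)}\le\frac{1+o(1)}{\log\max\{2,1/\theta\}}.$$
*The ratio of the two denominators is at most $3$ for every $G$, and it tends to $1$ as $G\to0$.*

### 2.4 Randomization and derivatives

A *randomized* method depends measurably on a random seed that is independent of $f$. We now also let each call reveal the germ of $f$ at the returned point. This includes all derivatives and generalized derivatives there, so Newton-type methods are covered.

**Theorem 8** *Let $\dim\mathcal H\ge2$, and let $L\ge2$ be an integer. There is a random function $f\in\mathcal F_G$ such that every randomized $\tau$-method, even with access to these germs, satisfies*
$$\liminf_n\|x_n-x_f\|^{1/n}\ge\Big(\frac{\theta}{12L}\Big)^{L/(L-1)}\quad\text{almost surely.}$$

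*Proof* Put $\rho:=\theta/(12L)$, $\vartheta:=3\theta/4$, and $s_0:=1/(2L)$. Choose $\gamma$ as for $(\star\star)$, take $\omega$ small, and put $\delta_j:=\rho^j\omega/3$. Consider the grid
$$X:=\Big\{\frac{j_1e_1+j_2e_2}L:\ j_1,j_2\in\Big\{-\frac{L-1}2,-\frac{L-3}2,\dots,\frac{L-1}2\Big\}\Big\}.$$
For $\xi\in X$, we have $3\rho<1/8<1/7<(1-|\xi|)/2$ and $3\rho<\vartheta s_0$.

Let $\xi_1,\xi_2,\dots$ be independent and uniformly distributed on $X$. Let $f_{j+1}$ be the child of $(f_j,\delta_j)$ with parameters $(\xi_{j+1},e_1)$. By $(\star)$, the pairs $(f_j,\delta_j)$ are cells with nested balls $D_j$. The functions $f_j$ and $f_{j+1}$ agree outside $D_j$, so they differ by at most $6G\delta_j$. Hence $f_j$ converges uniformly to some $f\in\mathcal F_G$, and $f=f_j$ outside $D_j$. Also $x_f\in D_j$ for every $j$, since otherwise Lemma 1(b) would give $x_f=x_{f_j}\in D_j$.

By Fubini's theorem, it suffices to consider a fixed seed. Fix a call $(y,c)$ and $\xi_1,\dots,\xi_j$, and let $i$ be given by $(\star\star)$. On each line of $X$ parallel to $e_i$, at most one child returns a point of its own ball. Indeed, by Lemma 3(c), two such children would satisfy the hypotheses of Lemma 4. Therefore
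$$\mathbb P\big(R^\tau_{f_{j+1}}(y,c)\in D_{j+1}\ \big|\ \xi_1,\dots,\xi_j\big)\le1/L.\tag{9}$$

Put $k_0:=0$. If $(y,c)$ is call number $n+1$, let $k_{n+1}$ be the least $j>k_n$ with $R^\tau_{f_j}(y,c)\notin D_j$. For this $j$, the functions $f$ and $f_j$ agree near the returned point, so they give the same answer and the same germ. By induction, $k_n$ is a stopping time, and $\xi_1,\dots,\xi_{k_n}$ determine the first $n$ answers, the output $x_n$, and the next call. By (9),
$$\mathbb P(k_{n+1}-k_n>l\mid\xi_1,\dots,\xi_{k_n})\le L^{-l}\qquad(l\ge0).$$
The increments are thus almost surely finite, with conditional means at most $L/(L-1)$ and uniformly bounded second moments. The strong law for martingale differences gives
$$\limsup_nk_n/n\le L/(L-1)\quad\text{almost surely.}$$

Distinct points of $X$ are at least $1/L$ apart, and $6\rho<1/(2L)$. So the $L^2$ children of a cell have disjoint balls. With $l_n:=k_n+\lceil\sqrt n\,\rceil$, it follows that $\mathbb P(x_n\in D_{l_n})\le L^{-2\sqrt n}$. By the Borel–Cantelli lemma, almost surely $x_n\notin D_{l_n}$ for all large $n$. On the other hand, $x_f\in D_{l_n+1}$, and this ball lies within $\delta_{l_n}$ of the center of $D_{l_n}$ by $(\star)$. Hence $|x_n-x_f|\ge2\delta_{l_n}$ for all large $n$, which gives the assertion. $\square$

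### 2.5 Consequences for the mixed variational inequality problem

Take $C=\mathcal H$ and $A=\mathrm{Id}$, which is 1-inverse strongly monotone. The only solution is $J_f0$, and one forward–backward step $x\mapsto J_f(x-Ax)$ finds it from any starting point. Theorems 5 and 8 with $\tau=1$ give the following contrast.

**Corollary 9** *Let $\dim\mathcal H\ge2$. Consider methods for this problem that access $f\in\mathcal F_G$ only through epigraphical projections and function values. A deterministic method needs at least*
$$(1-o(1))\,\frac{\log(1/\varepsilon)}{\log(6+1/\theta)}$$
*calls in the worst case to come within $\varepsilon$ of the solution. For every randomized method there is $f\in\mathcal F_G$ on which, almost surely, it does not converge superlinearly in the number of calls.*

**Remark 10** We close by comparing these results with earlier work.

(1) Corollary 9 limits every modification of the method of [2] that accesses $f$ only in this way, including adaptive parameters, inertia, and unlimited memory. Theorem 2 shows that the logarithmic loss against the resolvent is of the right order on $\mathcal F_G$.

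(2) Among deterministic derivative-free methods, those based on the scalar equation (1) are not always optimal. We have $\theta<G^2/(2+7G^2)$ whenever $3G^2<\sqrt{1+G^2}$, and in particular for $G\le0.6$. As $G\to0$, the scalar rate is at least $G^2/2+O(G^4)$, whereas the optimal rate for $\dim\mathcal H\ge2$ is $G^2/4+O(G^4)$. In dimension one, scalar methods need order $\log(1/\varepsilon)$ calls, whereas order $\log\log(1/\varepsilon)$ suffices without any smoothness of $f$.

(3) By Theorem 8 with $\tau=0$, some regularity hypothesis, such as the semismoothness used in [5], is necessary for a guarantee of superlinear convergence in dimension at least two. This remains true for methods that abandon (1).

(4) Our bounds are asymptotic in the accuracy for fixed $G$. For $\dim\mathcal H\ge2$ and a given $G$, we have not determined the exact rate between $\theta/(1+6\theta)$ and $\min\{\theta,1/2\}$.
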